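# Opinion spreading on two-dimensional networks at small fixed selection intensity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard conditions for the spreading of an opinion under game-based imitation are first-order expansions in the selection intensity $\beta$. They do not describe a growing population at fixed $\beta$. We treat small fixed $\beta$ on two-dimensional networks, that is, networks with bounded degrees and comparable edge weights that look like a square, a torus or the plane on large scales. No symmetry or periodicity is assumed. For arbitrary scores and every initial state, the fixation probability lies between two explicit Kimura formulas for constant selection. The error in their selection coefficients vanishes as $\beta\to0$ and $N\to\infty$, in any order. If all weighted degrees are equal, the two coefficients coincide and risk dominance is the asymptotically sharp condition for spreading. When the lower coefficient is positive and $\beta$ is small, the conditional fixation time on large networks is of order $\sqrt{N\log(1/\beta)/\beta}$. Under the same assumptions, on an infinite network the opinion almost surely takes over if it starts with infinitely many holders. These conclusions extend, with a single coefficient, to translation-invariant finite-range perturbations of the symmetric planar voter model whose consensus states are absorbing.

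**A new opinion can be better than the established one and still fail, because its first holders lack supporters. We prove that on two-dimensional networks this handicap becomes negligible as imitation becomes less sensitive to scores, however large the population is. In the plane, a neighborhood that contains a disagreement almost always descends from exactly two distant ancestors, and either of them is equally likely to have held the new opinion. Both opinions therefore meet the same local surroundings, even when one of them is globally rare. We turn this observation into bounds on the probability and the duration of spreading.**

## I. INTRODUCTION

Li, Chen, Yang and Szolnoki [1] proposed a binary opinion model in which the score of an opinion combines public information with feedback from neighbors. Using coalescing random walks, they found when a single holder of opinion $A$ fixes with probability greater than $1/N$, to first order in $\beta$. They left the fixation time for future work. Their condition belongs to a well-developed theory of weak selection on graphs [2–5], in which the network is fixed before $\beta$ tends to zero. The opposite order of limits can give a different answer [6]. On the complete graph with positive feedback scores $a$ and $d$ only, the first-order condition is $a>2d$ [7]. At fixed $\beta$, however, the fixation probability is exponentially small in $N$ for every ratio $a/d$. Computing fixation probabilities for games on arbitrary structures is hard [8], so it is natural to look for conditions that use geometry.

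At fixed $\beta$, much is known when there is no feedback, in which case the model is a biased voter model [9–11]. For frequency-dependent rules, Cox, Durrett and Perkins [12] proved takeover and coexistence theorems on lattices of dimension at least three through a reaction–diffusion limit; see also [13,14]. That method does not apply in dimension two. There, Cox and Perkins [15,16] and Cox, Merle and Perkins [17] obtained scaling limits, survival of a rare type, and coexistence for nearly symmetric translation-invariant rules. To our knowledge, no general takeover theorem has been available on $\mathbb Z^2$. Nor have fixation probabilities or times been available for general games on irregular two-dimensional networks at fixed $\beta$.

In this work we obtain these results for small $\beta$. The drift of the number of $A$ individuals has a part that is even under the exchange of opinions and a part that is odd. The odd part contains the effect of conformity, and on an irregular network it also contains a directed transport of opinions. We show that its time average is negligible, uniformly over all initial states. This uniformity yields exact submartingales at fixed $\beta$. The dominance of two-lineage terms over three-lineage terms in $\mathbb Z^2$ is already central to [15–17], and correcting a test function by a resolvent is a standard device of homogenization [18]. The new step is the estimate that holds for every state and without spatial symmetry.

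Section II defines the model and the networks. Section III states the results, proves the bounds on fixation probabilities and treats representative cases. Section IV concludes. The Appendix contains the proofs for fixation times and for general rules.

## II. MODEL

The population is a connected graph $G$ with $N\le\infty$ vertices, symmetric weights $w_{ij}\ge0$ and no self-loops. We write $w_i=\sum_jw_{ij}$, $p_{ij}=w_{ij}/w_i$ and $W=\sum_iw_i$. The graph distance is $|i-j|$, and $i\sim j$ means $w_{ij}>0$.

In state $s$, individual $i$ holds $A$ if $s_i=1$ and $B$ if $s_i=0$. As in [1], its score is
$$
f_i=s_i\delta_A+(1-s_i)\delta_B+\sum_jw_{ij}\big[as_is_j+bs_i(1-s_j)+c(1-s_i)s_j+d(1-s_i)(1-s_j)\big].
$$
We allow all six parameters to be arbitrary real numbers, and put $\delta=\delta_A-\delta_B$.

A revising individual $i$ selects $j$ with probability $p_{ij}$ and copies it with probability $1/(1+e^{-\beta(f_j-f_i)})$, where $\beta>0$. We choose the time unit so that each individual revises at rate two. Then $i$ changes opinion at rate
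$$
q_i=\sum_jp_{ij}|s_i-s_j|\Big[1+\tanh\frac{\beta(f_j-f_i)}2\Big]. \tag{1}
$$
At $\beta=0$ this is the voter rate $r_i=\sum_jp_{ij}|s_i-s_j|$.

Let $B_i$ be the ball of radius two around $i$, and let $\chi_i$ be the indicator that $B_i$ contains both opinions. Then
$$
q_i=r_i+\beta g_i+O(\beta^2\chi_i),\qquad g_i=O(\chi_i), \tag{2}
$$
where $q_i$ and $g_i$ depend only on the opinions in $B_i$, and $g_i$ does not depend on $\beta$. Any nonnegative rates of this form, with balls of any fixed radius, will be called a *local rule*.

**Definition.** Let $\Lambda$ be $\mathbb Z^2$, an $L\times L$ square, or an $L\times L$ torus. We call its points cells. The network $G$ is *two-dimensional* with constant $M_0$ if its vertices can be placed in the cells so that:

1. each cell contains between $1$ and $M_0$ vertices;
2. adjacent vertices lie in cells at distance at most $M_0$;
3. vertices in equal or adjacent cells are at graph distance at most $M_0$;
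4. every nonzero weight lies in $[1/M_0,M_0]$.

Examples include the square, triangular and honeycomb lattices, lattices with several layers, and Penrose tilings. One may add arbitrary edges of bounded length and choose arbitrary weights within the stated bounds.

We write $\rho(s)$ for the probability, starting from $s$, that every individual eventually holds $A$ forever. For finite $N$, $\rho_A$ is its average over the $N$ states with a single $A$ individual, and $T$ is the time to consensus.

Positive constants $C$ and $c_*$ may change from line to line. Unless stated otherwise, constants depend only on $M_0$ and on a bound for the six score parameters. The symbol $\asymp$ denotes equality up to such constants.

## III. RESULTS

Let $m(s)=\sum_iw_is_i$. Kimura's formula for constant selection [19] is
$$
K_x(y)=\frac{1-e^{-xy}}{1-e^{-xW}},\qquad K_0(y)=\frac yW .
$$
Define $\kappa_-$ and $\kappa_+$ as the infimum and the supremum, over all pairs of vertices $i,j$, of
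$$
\frac{2\delta+w_i(a-d)+w_j(b-c)}{w_i+w_j}. \tag{3}
$$
Finally, let $n=\min(N,1/\beta)$.

**Theorem 1.** *There are constants $\alpha\in(0,1]$, $C_1$ and $n_0$ such that, with $\eta=C_1(\log n)^{-\alpha}$, the following holds. If $G$ is a finite two-dimensional network and $n\ge n_0$, then for every state $s$,*
$$
K_{\beta(\kappa_--\eta)}(m(s))\le\rho(s)\le K_{\beta(\kappa_++\eta)}(m(s)). \tag{4}
$$

**Theorem 2.** *Let $G$ be an infinite two-dimensional network, and suppose that $1/\beta\ge n_0$ and $\kappa_->\eta$. From every initial state, almost surely each individual changes opinion finitely often and the limiting state is a consensus. Moreover,*
$$
1-e^{-\beta(\kappa_--\eta)m(s)}\le\rho(s)\le1-e^{-\beta(\kappa_++\eta)m(s)}.
$$
*In particular, $A$ takes over almost surely if it has infinitely many initial holders.*

**Theorem 3.** *Fix $\kappa_0>0$, on which the constants may now depend. There are $\beta_0>0$ and $C_2$ such that the following holds on every finite two-dimensional network with $\kappa_-\ge\kappa_0$. If $\beta\le\beta_0$ and $N\ge\beta^{-C_2}$, then from any single $A$ individual,*
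$$
E[T\mid A\text{ fixes}]\asymp\sqrt{\frac{N\log(1/\beta)}{\beta}}.
$$
*The upper bound also holds for $E[T]$ from every initial state.*

**Theorem 4.** *Let $w_{ij}=p(j-i)$, where $p$ is a symmetric, finitely supported probability distribution that generates $\mathbb Z^2$ and has $p(0)=0$. Fix any translation-invariant local rule. There is a number $\Theta$ such that Theorems 1–3 hold for this rule on $\mathbb Z^2$ and on its square tori, with $\kappa_-=\kappa_+=\Theta$ and with some $\eta=\eta(n)$ tending to zero. The constants depend on $p$ and on the rule.*

### A. Coalescing random walks

Let $\mathcal L_\beta$ be the generator of the process, and let $P_t$ be the semigroup of the neutral generator $\mathcal L_0$. We write $\nabla_ig$ for the change in a function $g$ when $i$ changes opinion.

Let $X^j_t$ be coalescing rate-one random walks with $X^j_0=j$ and transition kernel $p_t(i,j)$. Duality for the voter model [20] gives
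$$
P_tg(s)=E\,g(s\circ X_t),\qquad (s\circ X_t)_j=s_{X_t^j}. \tag{5}
$$

Fix a small $\lambda>0$ with $\lambda\ge N^{-1/2}$, and put $\ell=\log(1/\lambda)$. We use a discounted version of the neutral time integral in [1,4]:
$$
\langle g\rangle=\int_0^\infty e^{-\lambda t}P_tg\,dt,\qquad
\mathcal L_0\langle g\rangle=\langle\mathcal L_0g\rangle=\lambda\langle g\rangle-g. \tag{6}
$$
This is a function of the initial state. All inequalities below hold for every initial state.

A *window* is a positive summable function $\psi$ on the vertices such that
$$
\psi_j\le\psi_i\exp\big(\epsilon_0\sqrt\lambda\,|i-j|\big)\quad\text{for all }i,j,
$$
where $\epsilon_0$ is a small constant. Theorem 1 needs only $\psi=1$. Given a window, put $m_\psi=\sum_i\psi_iw_is_i$, $h_i=w_i(1-2s_i)g_i$ and
$$
D=\frac12\sum_i\psi_iw_ir_i,\qquad Q=\sum_i\psi_iw_i^2r_i,\qquad H=\sum_i\psi_ih_i .
$$
For $\psi=1$, $D$ is the total weight of the edges in disagreement, $Q$ is the neutral variance rate of $m$, and $\beta H$ is the first-order drift of $m$. Bounded degrees give $Q\asymp D\asymp\sum_i\psi_i\chi_i$.

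We split $H=H^++H^-$ into even and odd parts, using
$$
h_i^\pm(s)=\tfrac12\big[h_i(s)\pm h_i(1-s)\big].
$$
The next three subsections show that $\langle H^-\rangle$ is small compared with $\langle D\rangle$. They apply to every local rule.

### B. One walker

A ball of radius $R\ge1$ has at most $CR^2$ vertices, and at least $c_*R^2$ if $R\le\sqrt N$. We use three standard estimates, with a constant $\gamma\in(0,1]$:
$$
p_t(i,j)\le\frac C{1+t}\,e^{-c_*|i-j|/\sqrt{1+t}}\qquad(0\le t\le N), \tag{7}
$$
$$
p_t(i,j)\ge\frac{c_M}t\qquad(1\le t\le N,\ |i-j|\le M\sqrt t), \tag{8}
$$
$$
|p_tu(i)-p_tu(j)|\le C\tau^{-\gamma}p_{t+\tau}u(i)\qquad(i\sim j,\ t\ge\tau\ge1). \tag{9}
$$
Here $M$ is arbitrary, $c_M>0$ depends also on $M$, and $u$ is bounded and nonnegative.

An infinite two-dimensional network is roughly isometric to $\mathbb Z^2$, so it satisfies volume doubling and the Poincaré inequality [21]. Delmotte's theorem [22] then gives Gaussian bounds and the parabolic Harnack inequality. These imply (7) and (8). Estimate (9) is the resulting Hölder estimate, with the supremum over the space–time cylinder bounded by the Harnack inequality.

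The walk on a large finite network is the projection of the walk on an infinite one. For a torus, repeat the network periodically. For a square, tile the plane with mirror images. Share the weight of each edge that touches a boundary cell equally between its own copy and corresponding edges to the adjacent mirror copies. Lifting $u$ gives (9), and summing over copies gives (7) and (8).

By (7), we can fix $\epsilon_0$ so that $E\exp(\epsilon_0\sqrt\lambda|X_t^i-i|)\le3/2$ for $t\le1/\lambda$. Jensen's inequality and the Markov property give
$$
p_t\psi\ge\tfrac23\psi\quad(t\le1/\lambda),\qquad p_t\psi\le(3/2)^{1+\lambda t}\psi\quad(t\ge0). \tag{10}
$$

**Lemma 1.** *Let $\Delta$ be a pseudometric on the vertices, let $\mathcal E_i$ be events of probability at most $\varepsilon$, and let $1\le t\le1/\lambda$. Then*
$$
\sum_i\psi_iE\Big[\max_{j,k\in B_i}\Delta(X_t^j,X_t^k);\ \mathcal E_i\Big]\le Ct\sqrt\varepsilon\sum_{j\sim k}\psi_j\Delta(j,k).
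$$

*Proof.* Put $R_i=\max_{j\in B_i}|X_t^j-i|$. By the triangle inequality, the maximum in the statement is at most the sum of $\Delta(j,k)$ over all $j\sim k$ with $|i-j|\le R_i$. By (7) and Cauchy–Schwarz,
$$
P(\mathcal E_i,\ R_i\ge|i-j|)\le C\sqrt\varepsilon\,e^{-c_*|i-j|/\sqrt t}.
$$
For small $\epsilon_0$ we have $\sum_i\psi_ie^{-c_*|i-j|/\sqrt t}\le Ct\psi_j$, which completes the proof. ∎

Call a path $(y_t)_{0\le t\le S}$ *moderate* if $\int_1^St^{-3/2}|y_t-y_0|\,dt\le M\log S$.

**Lemma 2.** *One can choose the constant $M$ so that, for all large $S\le N$:*

*(a) a random walk path is moderate with probability at least $1-S^{-6}$;*

*(b) given a moderate path $y$, a walk started within distance $S^{1/4}$ of $y_0$ satisfies $X_t=y_t$ for some $t\le S$ with probability at least $c_*$.*

*Proof.* (a) Put $t_0=0$ and $t_k=2^{k-1}$ for $k\ge1$, and let
$$
\zeta_k=2^{-k/2}\Big(|X_{t_{k+1}}-X_{t_k}|+\frac1{t_{k+1}-t_k}\int_{t_k}^{t_{k+1}}|X_t-X_{t_k}|\,dt\Big).
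$$
By the triangle inequality, the integral $I$ in the definition is at most $C\sum_{k\le1+\log_2S}\zeta_k$. By (7) and Jensen's inequality, the conditional expectation of $e^{c_*\zeta_k}$ given the walk up to time $t_k$ is at most $C$. Hence $Ee^{c_*I}\le S^C$. Markov's inequality gives (a) for large $M$.

(b) The times $t\in[\sqrt S,S]$ with $|y_t-y_0|\le4M\sqrt t$ form a set of $dt/t$-measure at least $\frac14\log S$. By (8), the expected time during which $X_t=y_t$ is at least $c_*\log S$. By (7) and the strong Markov property at the first meeting, the same expectation is at most $C\log S$ times the meeting probability. ∎

### C. Two walkers

Put $u_t=p_ts$. Two independent walkers from $i$ find different opinions at time $t$ with probability $2u_t(i)(1-u_t(i))$. Define
$$
V_t=\sum_i\psi_iw_i\,u_t(i)(1-u_t(i)),\qquad \mathcal V=\int_0^\infty e^{-\lambda t}V_t\,dt .
$$

**Lemma 3.** *We have*
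$$
\lambda\mathcal V-\mathcal L_0\mathcal V\asymp\ell D,\qquad \mathcal V\asymp\ell\langle D\rangle,\qquad|\nabla_j\mathcal V|\le C\psi_j/\lambda, \tag{11}
$$
$$
D+\int_0^\tau P_tD\,dt\le C\tau\lambda\ell\,\langle D\rangle\qquad(1\le\tau\le\lambda^{-1/2}), \tag{12}
$$
$$
\sum_{j\sim k}\psi_j\big|\langle s_j\rangle-\langle s_k\rangle\big|\le C\lambda^{\gamma/2}\ell\,\langle D\rangle. \tag{13}
$$

*Proof.* The function $u_t(i)$ is linear in $s$ and satisfies $\mathcal L_0u_t(i)=\partial_tu_t(i)$. A change of opinion at $j$ changes it by $\pm p_t(i,j)$. Therefore
$$
\partial_tV_t-\mathcal L_0V_t=\sum_jk_t(j)r_j,\qquad k_t(j)=\sum_i\psi_iw_ip_t(i,j)^2,\qquad V_0=0. \tag{14}
$$

Summing (8) over a ball of radius $\sqrt t$ gives $k_t(j)\ge c_*\psi_j/t$ for $1\le t\le1/\lambda$. Reversibility gives
$$
k_t(j)\le w_j\,p_t\psi(j)\,\sup_ip_t(i,j),
$$
and the last supremum is nonincreasing in $t$. With (7) and (10), these bounds show that $\int_0^\infty e^{-\lambda t}k_t(j)\,dt\asymp\ell\psi_j$. The Laplace transform of (14) is thus the first relation in (11), and (6) gives the second. The third follows from $|\nabla_jV_t|\le w_j\,p_t\psi(j)$.

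Solving (14) gives $V_t=\int_0^t\sum_jk_{t-t'}(j)P_{t'}r_j\,dt'$. Consequently
$$
V_{2\tau}\ge\frac{c_*}\tau\int_0^\tau P_tD\,dt .
$$
By concavity, $u_{t+t'}(1-u_{t+t'})\ge p_{t'}[u_t(1-u_t)]$. Reversibility and (10) then give $V_t\ge\frac23V_{2\tau}$ for $2\tau\le t\le1/\lambda$. Hence $V_{2\tau}\le C\lambda\mathcal V$. Together with (11) and $P_tD\ge e^{-2t}D$, this proves (12).

For (13), take $\tau=\lambda^{-1/2}$ and $j\sim k$. When $t\le\tau$, use $|u_t(j)-u_t(k)|\le P_t|s_j-s_k|$. When $t\ge\tau$, apply (9) to both $s$ and $1-s$ to obtain
$$
|u_t(j)-u_t(k)|\le C\tau^{-\gamma}u_{t+\tau}(j)\big(1-u_{t+\tau}(j)\big).
$$
The left side of (13) is therefore at most $C\int_0^\tau P_tD\,dt+C\tau^{-\gamma}\mathcal V$. Now apply (11) and (12). ∎

### D. Three walkers

Fix the initial state and put $\Delta(j,k)=\langle|s_j-s_k|\rangle$. This is a pseudometric with $\sum_{j\sim k}\psi_j\Delta(j,k)\asymp\langle D\rangle$. By duality,
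$$
E\,\Delta(X^j_t,X^k_t)\le e^{\lambda t}\Delta(j,k). \tag{15}
$$
We measure the contribution of three distinct lineages by
$$
\Sigma(t)=e^{-\lambda t}\sum_i\psi_i\sum_{j,k,l\in B_i}E\big[\Delta(X^j_t,X^k_t);\ X^j_t,X^k_t,X^l_t\text{ distinct}\big].
$$

**Lemma 4.** *There is $\alpha\in(0,1]$ such that $\Sigma(t)\le C(\log t)^{-\alpha}\langle D\rangle$ for $2\le t\le1/\lambda$.*

*Proof.* By (15) and the Markov property, $\Sigma$ is nonincreasing. Also $\Sigma(0)\le C\langle D\rangle$.

Let $t$ be large, put $S=t^5$, and assume $t+S\le1/\lambda$. Consider three walkers that are distinct at time $t$. We construct their future by first running the coalescing pair $(X^j,X^k)$, and then letting $X^l$ follow an independent walk until it meets that pair.

Call the outcome exceptional if $|X^l_t-X^j_t|>S^{1/4}$, or if the path of $X^j$ during $[t,t+S]$ is not moderate. By (7) and Lemma 2(a), this has probability at most $CS^{-6}$. By Lemma 1, exceptional outcomes contribute at most $CS^{-2}\langle D\rangle$ to $\Sigma(t+S)$.

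For all other outcomes, condition on the past up to time $t$ and on the whole path of the pair. By Lemma 2(b), the third walker remains distinct with probability at most $1-c_*$. Applying (15) to the pair, we obtain
$$
\Sigma(t+t^5)\le(1-c_*)\Sigma(t)+Ct^{-10}\langle D\rangle .
$$

Iterate from a large constant $t_0$, with $t_{k+1}=t_k+t_k^5$. Then $t_0^{5^k}\le t_k\le t_0^{6^k}$, and $\Sigma(t_k)\le C(1-c_*/2)^k\langle D\rangle$ as long as $t_k\le1/\lambda$. Monotonicity of $\Sigma$ completes the proof. ∎

Suppose that the walkers from $B_i$ occupy exactly two vertices $Y_i$ and $Z_i$ at time $t$. Let $\xi_i^\pm$ be the value of $h_i^\pm$ when the descendants of $Y_i$ hold $A$ and those of $Z_i$ hold $B$. For any other number of occupied vertices, put $\xi_i^\pm=0$ and $Y_i=Z_i=X_t^i$.

**Proposition 5.** *We have*
$$
|\langle H^-\rangle|\le C\ell^{-\alpha}\langle D\rangle, \tag{16}
$$
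*and, for $2\le t\le\lambda^{-1/2}$,*
$$
\langle H^+\rangle=e^{-\lambda t}\sum_i\psi_iE\big[\xi_i^+\Delta(Y_i,Z_i)\big]+O\big((\log t)^{-\alpha}\langle D\rangle\big). \tag{17}
$$

*Proof.* Write
$$
\langle H^\pm\rangle=\int_0^te^{-\lambda t'}P_{t'}H^\pm\,dt'+e^{-\lambda t}\langle P_tH^\pm\rangle .
$$
By (12), the first term is $O(\lambda^{1/2}\ell\langle D\rangle)$. In the second term, apply (5) to each $h_i^\pm$ and distinguish the number of lineages.

A single lineage contributes zero. With three or more lineages, $h_i^\pm(s\circ X_t)$ vanishes unless two of them carry different opinions. Their total contribution is therefore at most $C\Sigma(t)$. With exactly two lineages,
$$
h_i^+(s\circ X_t)=\xi_i^+|s_{Y_i}-s_{Z_i}|,\qquad h_i^-(s\circ X_t)=\xi_i^-(s_{Y_i}-s_{Z_i}).
$$
The first identity and Lemma 4 give (17).

For the odd part, apply Lemma 1 with $\varepsilon=1$ to the pseudometric $|\langle s_j\rangle-\langle s_k\rangle|$. By (13), the two-lineage contribution is at most $Ct\lambda^{\gamma/2}\ell\langle D\rangle$. The choice $t=\lambda^{-\gamma/4}$ proves (16). ∎

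### E. Condition for the spreading of opinion $A$

We now use the particular rates (1).

**Proposition 6.** *With $\eta_0=C\ell^{-\alpha}$,*
$$
\Big\langle H-\frac{\kappa_-}2Q\Big\rangle\ge-\eta_0\langle D\rangle,\qquad
\Big\langle H-\frac{\kappa_+}2Q\Big\rangle\le\eta_0\langle D\rangle. \tag{18}
$$

*Proof.* From (1), $h_i=\frac12\sum_jw_{ij}(s_j-s_i)(f_j-f_i)$. Neighboring values of $\psi$ differ by a factor $1+O(\sqrt\lambda)$, so
$$
H=\sum_i\psi_i(2s_i-1)w_ir_if_i+O(\sqrt\lambda D).
$$
Taking the even part, we find that up to an error $O(\sqrt\lambda D)$,
$$
H^+-\frac\kappa2Q=\frac12\sum_i\psi_iw_ir_i\Big\{(1-r_i)\big[\delta+w_i(a-d-\kappa)\big]+r_i\big[\delta+w_i(b-c-\kappa)\big]\Big\}. \tag{19}
$$

Put $S_1=\sum_i\psi_iw_ir_i(1-r_i)$ and $S_2=\sum_i\psi_iw_ir_i^2$. When $i$ changes opinion, the weight of the edges in disagreement changes by $w_i(1-2r_i)$. Hence
$$
S_1+S_2=2D,\qquad S_1-S_2=\mathcal L_0D+O(\sqrt\lambda D).
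$$
By (6) and (12), $|\langle\mathcal L_0D\rangle|\le C\lambda\ell\langle D\rangle$. Both $\langle S_1\rangle$ and $\langle S_2\rangle$ therefore equal $(1+O(\sqrt\lambda))\langle D\rangle$.

Take $\kappa=\kappa_-$, and let $x_1$ and $x_2$ be the infima over $i$ of the two square brackets in (19). By (3), $x_1+x_2\ge0$. The right side of (19) is at least $\frac12(x_1S_1+x_2S_2)$, so
$$
\Big\langle H^+-\frac{\kappa_-}2Q\Big\rangle\ge-C\sqrt\lambda\,\langle D\rangle .
$$
Adding (16) gives the first inequality. The second follows in the same way, with $\kappa_+$ and suprema. ∎

The remaining arguments use only (2) and (18), with $1/\log n\le\eta_0\le1$. Take
$$
\lambda=n^{-1/2},\qquad \eta=6M_0\eta_0,\qquad\kappa=\kappa_--\eta/2 .
$$
On a finite network let $\psi=1$. On an infinite network let $\psi_i=e^{-\epsilon|i-o|}$, where $o$ is a fixed vertex and $0<\epsilon\le\beta^2$. Define the corrected mass
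$$
\Phi=m_\psi+\beta\phi,\qquad\phi=\Big\langle H-\frac\kappa2Q-2\eta_0D\Big\rangle .
$$
Since $Q\ge2D/M_0$, (18) gives $\phi\ge0$. By (6),
$$
H+\mathcal L_0\phi\ge\frac\kappa2Q+2\eta_0D .
$$

The function $\phi$ vanishes at both consensus states. By (5), reversibility and (10), $|\nabla_i\phi|\le C\psi_i\sqrt n$. Also $\mathcal L_0m_\psi=O(\beta^2D)$. Thus (2) gives
$$
\mathcal L_\beta\Phi=\beta(H+\mathcal L_0\phi)+O(\beta^2\sqrt n\,D).
$$
Because $\beta\sqrt n\le n^{-1/2}$, for large $n$ we obtain
$$
\mathcal L_\beta\Phi\ge\beta\Big(\frac\kappa2Q+\eta_0D\Big). \tag{20}
$$

Let $F(y)=\int_0^ye^{-\beta\kappa z}dz$. Taylor's formula gives
$$
\mathcal L_\beta F(\Phi)=e^{-\beta\kappa\Phi}\Big[\mathcal L_\beta\Phi-\frac{\beta\kappa}2\sum_i\psi_i^2w_i^2r_i+O(\beta^2\sqrt n\,D)\Big].
$$
The sum equals $Q$ when $\psi=1$, and is at most $Q$ otherwise. Hence, provided that $\psi=1$ or $\kappa\ge0$,
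$$
\mathcal L_\beta F(\Phi)\ge\tfrac12\beta\eta_0e^{-\beta\kappa\Phi}D . \tag{21}
$$

**Proof of Theorem 1.** By (21), $F(\Phi)$ is a bounded submartingale. Optional stopping at consensus gives $\rho(s)\ge K_{\beta\kappa}(\Phi(s))$. It remains to replace $\Phi$ by $m$.

We may assume that $v=\min(m,W-m)$ is positive. The bound on $\nabla_i\phi$ gives $|\Phi-m|\le C\beta\sqrt n\,v$. Consider the log-odds
$$
U(x,y)=\log\frac{K_x(y)}{1-K_x(y)}=\log\int_0^ye^{-xz}dz-\log\int_y^We^{-xz}dz .
$$
We have $0\le\partial_yU\le|x|+1/y+1/(W-y)$. Replacing $\Phi$ by $m$ therefore changes $U(\beta\kappa,\cdot)$ by at most
$$
C\beta\sqrt n\,(\beta v+1)\le C\beta n^{-1/2}(v+n).
$$

The derivative $\partial_xU(x,m)$ is the mean of $z$ on $[m,W]$ minus its mean on $[0,m]$, both for densities proportional to $e^{-xz}$. For $x\ge0$ this is at least $m/2+c_*\min(W-m,1/x)$, and the case $x<0$ is symmetric. So $\partial_xU\ge c_*(v+n)$ whenever $|x|\le C\beta$.

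Lowering $x$ by $\beta\eta/2$ thus lowers $U$ by at least $c_*\beta\eta(v+n)$, which exceeds the previous error for large $n$. This proves the lower bound in (4). Exchanging the two opinions replaces $\kappa_-$ by $-\kappa_+$ and gives the upper bound. ∎

**Proof of Theorem 2.** Here $\kappa>0$, and $\Phi$ is bounded because $\psi$ is summable. By (21), the expected integral of $D$ over all time is finite. Since $q_i\le CD/\psi_i$, each individual changes opinion finitely often. The limiting state has $D=0$, so it is a consensus.

The submartingale property gives $\rho(s)\ge1-e^{-\beta\kappa\Phi(s)}$. Use $\Phi\ge(1-C\sqrt\beta)m_\psi$ and let $\epsilon\to0$ to obtain the lower bound.

For the upper bound we may assume $m(s)<\infty$. The process then has finitely many $A$ individuals at all times. Repeat the construction with
$$
\kappa=\kappa_++\eta/2,\qquad \phi=\Big\langle H-\frac\kappa2Q+2\eta_0D\Big\rangle\le0 .
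$$
This gives $\mathcal L_\beta\Phi\le\beta(\frac\kappa2Q-\eta_0D)$. At states with $m<\infty$ we can let $\epsilon\to0$ by dominated convergence, because $\langle D\rangle\le Cm/\lambda$. The inequality therefore holds with $\psi=1$, and $1-e^{-\beta\kappa\Phi}$ is a nonnegative supermartingale. If $A$ takes over, then $\Phi\to\infty$. Fatou's lemma and $\Phi\le(1+C\sqrt\beta)m$ finish the proof. ∎

### F. Theoretical results for representative cases

In this subsection the scores and $M_0$ are fixed. The population size $N$ is large and $\beta$ is small, with no relation between them.

**Case I: One opinion is better.** Suppose that $\delta_A\ge\delta_B$, $a\ge d$ and $b\ge c$, with at least one strict inequality. Then $\kappa_-$ is bounded away from zero. Write $\rho_B$ for the fixation probability of a single randomly placed $B$ individual. On every two-dimensional network, Theorem 1 gives
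$$
\rho_B<\frac1N<\rho_A,\qquad\rho_A\asymp\beta+\frac1N,\qquad\rho_B\le\frac CNe^{-c_*\beta N},
$$
with constants that depend on the scores.

This covers the three representative cases of [1]. With public information only, the condition is $\delta_A>\delta_B$. With positive feedback only, it is $a>d$. With negative feedback only, it is $|b|<|c|$. In particular, the critical ratio $a/d$, which is $2$ on the complete graph at first order, tends to $1$ on two-dimensional networks in either order of limits.

**Case II: Equal weighted degrees.** If $w_i=w$ for all $i$, then $\kappa_-=\kappa_+=\theta/w$, where
$$
\theta=\delta_A-\delta_B+\frac w2(a+b-c-d).
$$
For arbitrary scores,
$$
\rho_A=\frac{1-e^{-\beta\theta'}}{1-e^{-N\beta\theta'}}\qquad\text{for some }\theta'\text{ with }|\theta'-\theta|\le w\eta .
$$
Public information and feedback thus combine into a single selection coefficient. The condition $\theta>0$ is risk dominance: $A$ scores better than $B$ in an evenly divided neighborhood. If $\theta\ne0$ and $\beta$ is small, Theorem 2 excludes coexistence on the infinite network. This holds even when the scores reward disagreement.

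**Case III: Other update rules.** Consider death–birth updating on $\mathbb Z^2$, with $k$ neighbors of weight $1/k$ and $\delta=0$. Each individual, at rate one, copies a neighbor $j$ chosen with probability proportional to $e^{\beta f_j}$. The Appendix shows that Theorem 4 applies with
$$
\Theta=\frac{(k+1)(a-d)+(k-1)(b-c)}{2k}.
$$
Hence the rule of [2,23], which contains the benefit-to-cost rule for cooperation, implies takeover on $\mathbb Z^2$ at small fixed $\beta$ for every two-strategy game.

For the spatial Lotka–Volterra rates $q_i=r_i+\beta\theta_{s_i}r_i^2$ studied in [15,17], we find $\Theta=(\theta_0-\theta_1)/2$. Thus one type takes over whenever $\theta_0\ne\theta_1$ and $\beta$ is small.

## IV. CONCLUSION

We have bounded the fixation probability of an opinion on two-dimensional networks at a small selection intensity that does not depend on the population size. When the lower selection coefficient is positive, we have also found the order of the fixation time and proved takeover on infinite networks. For equal weighted degrees the description is asymptotically exact, and the limits of weak selection and large population give the same selection coefficient.

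The dimension matters. In dimension three and higher, the Lotka–Volterra model coexists for an open set of $(\theta_0,\theta_1)$ at all small $\beta$ [12]. Theorem 4 therefore has no analogue there.

Our results have two limitations. First, the admissible range of $\beta$ shrinks as the advantage of $A$ tends to zero, and the error $\eta$ decays only logarithmically. We do not locate the exact threshold at a given $\beta$. When $\Theta=0$, coexistence can occur even in the plane [17]. Second, on irregular networks with conflicting advantages one may have $\kappa_-<0<\kappa_+$, and then our bounds do not identify the winner.

## APPENDIX

### 1. Fixation time: proof of Theorem 3

Put $\mu=\beta/\log(1/\beta)$ and $v=\min(m,W-m)$. We take $C_2$ large, so that $n=1/\beta$ and $\mu\ge N^{-1/2}$. Let $\Phi$ and $F$ be as in (20) and (21). For small $\beta$ we have $\kappa\ge\kappa_0/2$, so $\mathcal L_\beta\Phi\ge c_*\beta D$. By Theorem 1, a single $A$ individual fixes with probability $\rho\asymp\beta$.

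**Time near consensus.** The function $F(\Phi)$ lies in $[0,C/\beta]$. By (21), its drift is nonnegative, and is at least $\beta^C$ when $0<m<1/\mu$.

The function $e^{\beta(\Phi-W)}$ lies in $[0,1]$. By convexity, its drift is at least $c_*\beta^2De^{\beta(\Phi-W)}$, which is at least $\beta^C$ when $0<W-m<1/\mu$.

From any state, the expected time spent in $\{0<v<1/\mu\}$ is therefore at most $\beta^{-C}$.

**Time away from consensus.** Let $\mathcal V$ be defined with $\lambda=\mu$ and $\psi=1$. We claim that
$$
\mu\mathcal V\ge c_*\sqrt{v/\mu}\qquad\text{when }v\ge1/\mu. \tag{A1}
$$
Partition $\Lambda$ into a grid of rectangles whose sides are of order $\mu^{-1/2}$. We have
$$
V_t=\sum_{i,j}w_ip_{2t}(i,j)s_i(1-s_j).
$$
By (8), applied for $1/\mu\le t\le2/\mu$, the quantity $\mu\mathcal V$ is at least $c_*\mu$ times the number of disagreeing pairs of vertices in equal or adjacent rectangles.

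Label each rectangle by its majority opinion, breaking ties arbitrarily. Suppose first that at least half of the holders of one opinion lie in rectangles with the opposite label. Then there are at least $c_*v/\mu$ disagreeing pairs, so $\mu\mathcal V\ge c_*v\ge c_*\sqrt{v/\mu}$.

Otherwise each label occurs at least $c_*\mu v$ times. The edge-isoperimetric inequality of the grid gives at least $c_*\sqrt{\mu v}$ adjacent pairs of rectangles with opposite labels. Each pair contains at least $c_*\mu^{-2}$ disagreeing pairs of vertices. This proves (A1).

Put $\Psi=\Phi+\epsilon_1\mu\mathcal V$. By (2), (11) and $\mu\log(1/\mu)\le2\beta$, a sufficiently small constant $\epsilon_1$ gives
$$
|\Psi-m|\le v/2,\qquad|\nabla_i\Psi|\le C,\qquad\mathcal L_\beta\Psi\ge c_*\beta D+\epsilon_1\mu^2\mathcal V .
$$
Define $J$ on $[0,W]$ by $J(0)=0$ and
$$
J'(y)=(y+1/\mu)^{-1/2}+(W-y+1/\mu)^{-1/2}.
$$
Then $J\le4\sqrt W$ and $|J''|\le\mu J'$. Hence
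$$
\mathcal L_\beta J(\Psi)\ge J'(\Psi)\big(\mathcal L_\beta\Psi-C\mu D\big).
$$
This is nonnegative for small $\beta$, because $\mu/\beta\to0$. By (A1), it is at least $c_*\sqrt\mu$ when $v\ge1/\mu$. The expected time spent in $\{v\ge1/\mu\}$ is thus at most $C\sqrt{N/\mu}$. For large $C_2$, this proves the upper bound on $E[T]$.

From any state with $m\ge1/\mu$, Theorem 1 gives a fixation probability of at least $1/2$. The process started from a single $A$ individual therefore reaches such a state with probability at most $2\rho$. It follows that
$$
E[T\mid A\text{ fixes}]\le\frac{E[T]}\rho\le\frac{\beta^{-C}+2\rho\,C\sqrt{N/\mu}}\rho\le C\sqrt{N/\mu}.
$$

**Lower bound.** Let $o$ be the initial holder of $A$. Take $\lambda=C_3\mu$, with $C_3$ a large constant, and use the window $\psi_i=\exp(\epsilon_0\sqrt\lambda|i-o|)$. Let $\mathcal V$ and $D$ now refer to this $\lambda$ and this window. Put
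$$
\tilde\psi=\lambda\int_0^\infty e^{-\lambda t}p_t\psi\,dt,\qquad\Xi=m_{\tilde\psi}+\lambda\mathcal V .
$$
By (10), $\tilde\psi\asymp\psi$. Reversibility gives
$$
\mathcal L_0m_{\tilde\psi}=\lambda(m_{\tilde\psi}-m_\psi)\le\lambda m_{\tilde\psi}.
$$
By (11) we have $|\nabla_i\Xi|\le C\psi_i$. With (2) and (11), for large $C_3$ and small $\beta$,
$$
\mathcal L_\beta\Xi\le\lambda\Xi+\big(C\beta-c_*\lambda\log(1/\lambda)\big)D\le\lambda\Xi .
$$

The function $\Xi$ is nonnegative, and its initial value is at most $C$. Its value at the all-$A$ state is at least $c_*e^{c_*\sqrt{\lambda N}}$. Therefore
$$
P(A\text{ fixes by time }t)\le Ce^{\lambda t-c_*\sqrt{\lambda N}}.
$$
When $t$ is a small constant times $\sqrt{N/\lambda}$, the right side is at most $\rho/2$. Conditional on fixation, $T$ exceeds this $t$ with probability at least $1/2$. ∎

### 2. Translation-invariant rules: proof of Theorem 4

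Here $w_i=1$ and $Q=2D$. It suffices to find $\Theta$ such that
$$
\langle H^+\rangle/\langle D\rangle\longrightarrow\Theta\qquad(\lambda\to0), \tag{A2}
$$
uniformly over windows, non-consensus states, the plane and tori with $N\ge\lambda^{-2}$. Indeed, (16) then gives (18) with $\kappa_\pm=\Theta$ and some $\eta_0\to0$. We may increase $\eta_0$ so that $\eta_0\ge1/\log n$. The proofs of Theorems 1–3 then apply unchanged.

Take any sequence of such data with $\lambda\to0$, and put
$$
\bar\Delta(z)=\frac1{\langle D\rangle}\sum_i\psi_i\Delta(i,i+z).
$$
Then $\bar\Delta\ge0$, $\bar\Delta(0)=0$ and $\sum_zp(z)\bar\Delta(z)=2$. The triangle inequality gives $\bar\Delta(z)\le Ce^{|z|}$.

For $z\ne0$,
$$
\mathcal L_0|s_i-s_{i+z}|=\sum_yp(y)\big(|s_{i+y}-s_{i+z}|+|s_i-s_{i+z+y}|\big)-2|s_i-s_{i+z}|.
$$
Multiply by $\psi_i$, sum over $i$, apply $\langle\cdot\rangle$ and divide by $\langle D\rangle$. By (6) and (12), the left side tends to zero. Also $\psi_{i+y}/\psi_i\to1$ uniformly in $i$. Every subsequential limit of $\bar\Delta/2$ is therefore a solution of
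$$
\Gamma\ge0,\qquad\Gamma(0)=0,\qquad\sum_yp(y)\Gamma(z+y)-\Gamma(z)=\mathbf 1_{\{z=0\}}. \tag{A3}
$$
For an irreducible recurrent walk on $\mathbb Z^2$, the potential kernel is the only solution of (A3) [24, Sec. 31]. Hence $\bar\Delta\to2\Gamma$.

Now fix $t\ge2$ and apply dominated convergence in (17). Every limit point of $\langle H^+\rangle/\langle D\rangle$ lies within $C(\log t)^{-\alpha}$ of $2E[\xi_0^+\Gamma(Y_0-Z_0)]$, computed at time $t$ on $\mathbb Z^2$. This expression does not depend on the chosen sequence. It follows that
$$
\Theta=\lim_{t\to\infty}2E\big[\xi_0^+\,\Gamma(Y_0-Z_0)\big]
$$
exists and that (A2) holds. ∎

To evaluate the examples of Case III, work on a torus with $\psi=1$. Let $p^l$ be the $l$-step transition matrix, and put $E_l=\sum_{i,j}(p^l)_{ij}|s_i-s_j|$. Since $\bar\Delta\to2\Gamma$, (A3) gives
$$
\langle E_l\rangle/\langle D\rangle\to2\sum_{0\le l'<l}(p^{l'})_{00}.
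$$
This limit is $2$ for $l=1,2$. For $l=3$ and $k$ equally weighted neighbors, it is $2+2/k$.

Death–birth updating has $H=\sum_is_i\big(f_i-(p^2f)_i\big)$, whose even part is
$$
H^+=\tfrac14\big[(a+b-c-d)E_2+(a-b+c-d)(E_3-E_1)\big].
$$
The Lotka–Volterra rates have
$$
H^+=\tfrac12(\theta_0-\theta_1)\sum_ir_i^2=\tfrac12(\theta_0-\theta_1)\big(E_1-\tfrac12E_2\big).
$$
Substituting the limits gives the stated values of $\Theta$.
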